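# A Bounded Continuous-State System with No Complete Fair Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair model replaces the random disturbance of a control system by an adversary confined to a set of plays of probability one. On a finite state space, a single such set yields the exact almost-sure winning domain of every reach-avoid objective. Nazeri, Abate, Schmuck and Soudjani proposed *topological fairness* for continuous state spaces. They showed that it is incomplete, using a random walk whose drift cannot be read off the support of the noise.

We show that no stronger notion of fairness, chosen independently of the objective, removes this incompleteness. We construct a continuous piecewise affine system on a cube in $\mathbb R^3$, and reach-avoid objectives that differ only in the position $t$ of one box-shaped obstacle. From a fixed initial state, all of them are won almost surely, for every positive noise density. Yet *every* Borel set of plays that has probability one under all strategies, even one tailored to the density, makes that state losing for almost every $t$.

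We then determine what is possible for compact, continuous piecewise affine instances with rational data. Replace the balls of topological fairness by a countable family of Borel sets of positive measure that is compatible with coordinate projections. The resulting model is complete for all these instances if and only if every effectively closed set of positive measure contains a member of the family.

## 1 Introduction

To show that a controller meets its specification with probability one, it is often enough to treat the disturbance as an adversary and to forbid a negligible set of its behaviors. The remaining behaviors are called fair, and the resulting game contains no probabilities. Such a *fair model* is always sound: a controller that wins all fair plays wins almost surely. The model is *complete* if it loses no almost-surely winning state.

For *finite-state* systems, completeness is easy to obtain. Strong transition fairness is defined from the transition graph alone, and it gives the exact almost-sure winning domain of every reach-avoid objective on that graph [3].

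For *continuous-state* systems with additive noise, Nazeri et al. [13] recently gave a sound fair model. Their topological fairness asks that a rational ball which keeps appearing inside the successor set keeps being hit. They also prove that it is incomplete, by a random walk on the line that reaches its target because its mean step is positive. In that example the safe set is unbounded, and the outcome depends on the noise density, which topological fairness does not see. One may therefore hope that a stronger notion is complete once the state space is bounded, or once the notion may depend on the density. This suggests the following question.

> *Does every bounded continuous-state system have a fair model that is complete for its reach-avoid objectives?*

The answer is no, even for continuous piecewise affine dynamics and closed polyhedral safe and target sets.

**Contribution.** We allow as a fair model any Borel set of plays that has probability one under every strategy. It may depend on the dynamics and on the density, and it may impose laws of large numbers or any countable collection of statistical tests.

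Our first main result (Theorem 3.1) gives one system in dimension three, with two inputs, and a family of obstacles indexed by $t\in[0,1]$. The controller wins almost surely for every $t$, by a memoryless strategy that does not depend on the density. Every fair model fails to certify this for all $t$ outside a set that is both null and meager. Topological fairness fails for every $t$.

In this system the controller waits in a region where the state is resampled at each step, and it may leave at any time. Leaving is safe exactly when the first coordinate lies in a closed, nowhere dense set $K_t$ of measure at least $1/2$. Random samples eventually hit $K_t$. However, every probability-one set of sample sequences contains, for almost every $t$, a sequence that misses $K_t$ forever.

This obstruction needs uncountably many objectives. Our second main result (Theorem 4.1) treats the countably many compact, continuous piecewise affine instances with rational data. Among projection-compatible families, it characterizes those that give a complete model when substituted for the balls of [13]. The compact, effectively closed sets of positive measure work, and a family works exactly when it refines them. Hence a single support-based fairness notion is complete for all these instances. Its strength is unavoidable: on one rational instance, every complete prefix-independent model must supply a waiting controller with Martin-Löf random disturbance values (Corollary 4.4).

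**Related work.** The closest work is [13], whose game setting and soundness argument we use. Fairness as a substitute for probability goes back to Pnueli [14]. Pnueli and Zuck [15] strengthened it to $\alpha$-fairness to obtain completeness for temporal properties of finite-state programs, and Baier and Kwiatkowska [2] placed these notions in a common framework. The incompleteness results of [1] and [13] each concern one particular notion. We are not aware of an earlier result that excludes all of them for a control system.

Majumdar, Mallik and Soudjani [11] show that probability values can matter on a bounded state space, for a kernel that does not come from additive noise. In our instances they provably do not matter. Bertrand et al. [4] study fairness as a property of uncontrolled stochastic systems on general state spaces.

The idea of connecting fairness with Martin-Löf randomness is due to Jaeger [7], in a discrete setting. The use of effectively closed sets of positive measure to test randomness goes back to Kučera [10]. Our contribution in this direction is that ordinary reach-avoid control forces these tests and needs no others.

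Two further ingredients are classical. Sets that meet every non-null measurable rectangle in positive measure were studied by Erdős and Oxtoby [6], and Lemma 3.6 iterates a property of that kind. The simulation of machines by noise-free piecewise affine maps follows Koiran, Cosnard and Garzon [9].

## 2 Preliminaries

We write $\lambda$ for Lebesgue measure, $x[j]$ for the $j$-th coordinate of $x$, and $\mathbf 1$ for the all-ones vector. Inequalities between vectors are coordinatewise. Boxes are compact and axis-parallel unless they are called open.

**Definition 2.1 (Systems).** A *system* consists of a Borel state space $\mathcal X\subseteq\mathbb R^n$, a finite input set $\mathcal U$, a box $\mathcal W\subset\mathbb R^n$ with non-empty interior, a probability measure $\mu$ on $\mathcal W$, and a Borel map $f$ such that $\operatorname{Post}(x,u):=f(x,u)+\mathcal W\subseteq\mathcal X$. We require $\mu$ to be *admissible*, that is, to have a density that is positive almost everywhere on $\mathcal W$. The dynamics are
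$$x_{i+1}=f(x_i,u_i)+w_i,$$
where the $w_i$ are independent with law $\mu$. We call $f(x_i,u_i)$ the *offset* at step $i$.

A *play* is a sequence $x_0u_0x_1u_1\dots$ with $x_{i+1}\in\operatorname{Post}(x_i,u_i)$. A *history* is a finite prefix of a play that ends in a state. A *strategy* is a Borel map from histories to inputs. We write $\mathbb P^\rho_h$ for the law of the play that begins with the history $h$ and follows the strategy $\rho$ from then on.

For $T\subseteq Q\subseteq\mathcal X$, the *reach-avoid objective* $\varphi$ consists of the plays that visit $T$ and stay in $Q$ until then. Its almost-sure winning domain is
$$\mathrm{Win}^{\mathrm p}(\varphi):=\{x\mid \exists\rho:\ \mathbb P^\rho_x(\varphi)=1\}.$$

A map is *PA* if it is continuous and piecewise affine, with finitely many rational polytopes as pieces and with rational coefficients. A PA map from a finite union of rational polytopes into a rational box extends to a PA map, into the same box, on any rational box containing its domain. To see this, triangulate so that the pieces are subcomplexes, give the new vertices a fixed value, and interpolate.

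**Definition 2.2 (Instances).** An *instance* is a system with a reach-avoid objective. It is *compact* if $Q$ and $T$ are compact and each $f(\cdot,u)$ is continuous. It is *rational* if, in addition, $\mathcal X$ and $\mathcal W$ are rational boxes, $Q$ and $T$ are finite unions of rational polytopes, and each $f(\cdot,u)$ is PA.

**Definition 2.3 (Fair Models).** A *fair model* of a system is a Borel set $F$ of plays with $\mathbb P^\rho_x(F)=1$ for every state $x$ and every strategy $\rho$. Its winning domain is
$$\mathrm{Win}^F(\varphi):=\{x\mid\exists\rho:\ \text{every play in } F \text{ from } x \text{ that follows } \rho \text{ lies in } \varphi\}.$$
Clearly $\mathrm{Win}^F(\varphi)\subseteq\mathrm{Win}^{\mathrm p}(\varphi)$. The model is *complete* for $\varphi$ if equality holds. It is *prefix-independent* if any two plays with a common suffix are both in $F$ or both outside $F$.

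**Definition 2.4 ($\mathcal A$-Fairness).** Let $\mathcal A$ be a countable family of Borel subsets of $\mathbb R^n$ of positive measure. A set $A$ is *enabled* at step $i$ if $A\subseteq\operatorname{Post}(x_i,u_i)$. A play is *$\mathcal A$-fair* if, whenever $A\in\mathcal A$ is enabled at infinitely many steps $i$, we have $x_{i+1}\in A$ at infinitely many of those steps. We denote the corresponding winning domain by $\mathrm{Win}^{\mathcal A}$.

Topological fairness is the case where $\mathcal A$ consists of the rational open balls. Its soundness proof [13, Section 3.1] extends as follows.

**Lemma 2.5 (Soundness).** *For every admissible $\mu$, the $\mathcal A$-fair plays form a prefix-independent fair model.*

*Proof.* For $A\in\mathcal A$, the offsets that enable $A$ form the compact set $\bigcap_{a\in A}(a-\mathcal W)$. In particular, $\mathcal A$-fairness is a Borel condition, and it is clearly prefix-independent. The function $z\mapsto\mu(A-z)$ is continuous, because translation is continuous in $L^1$. It is positive on this compact set, and hence bounded below there by a positive constant. By Lévy's conditional Borel–Cantelli lemma, the condition for $A$ holds almost surely. Intersect over $A\in\mathcal A$. ∎

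## 3 Incompleteness of All Fair Models

This section proves our first main result.

**Theorem 3.1 (No Complete Fair Model).** *There are PA dynamics on $\mathcal X=[-16,16]^3$, with two inputs and $\mathcal W=[0,1]^3$, and a unit cube $I\subseteq\mathcal X$ with the following property. For $t\in[0,1]$, let $\varphi_t$ be the reach-avoid objective with*
$$T=\{x\in\mathcal X\mid x[1]\ge3\},\qquad Q_t=\mathcal X\setminus\{x\mid x[1]<t,\ x[2]<-t\}.\tag{1}$$
*Then, for every admissible $\mu$:*

1. *For every $t$, we have $I\subseteq\mathrm{Win}^{\mathrm p}(\varphi_t)$, witnessed by a memoryless strategy that does not depend on $\mu$.*
2. *For every fair model $F$ and every $x_0\in I$, the set $\{t\mid x_0\in\mathrm{Win}^F(\varphi_t)\}$ is Lebesgue null and meager.*
3. *If $F$ is topological fairness, then $I\cap\mathrm{Win}^F(\varphi_t)=\emptyset$ for every $t$.*

The proof has three steps. Section 3.1 builds a noisy system in which the safety of one input depends on an entire noise-free orbit. Section 3.2 reduces incompleteness to finding a fair play on which that input is never safe. Section 3.3 finds such a play in every fair model.

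### 3.1 Embedding Noise-Free Dynamics

**Definition 3.2 (Filters).** Let $d\ge2$ and $1\le m\le d$. A *filter* consists of a rational affine map $\iota:[0,1]^m\to[-2,2]^d$ and a PA map $g:[-8d,8d]^d\to[-2,2]^d$. For $t\in[0,1]$, its *accepted set* is the compact set
$$K_t:=\{\eta\in[0,1]^m\mid \text{no point } s=g^k(\iota(\eta)),\ k\ge0,\text{ has } s[1]<t \text{ and } s[2]<-t\}.$$

We turn a filter into a system that tracks the orbit of $g$. One extra dimension carries an upper bound on the tracking error, and the dynamics use this bound to push the error away from the obstacle.

Let $n=d+1$, $\mathcal X=[-8d,8d]^n$, $\mathcal W=[0,1]^n$ and $\mathcal U=\{\mathsf{wait},\mathsf{go}\}$. Put
$$s(x):=(x[1],\dots,x[d]),\qquad \sigma(x):=x[1]+\dots+x[n],$$
and let $\langle s,\sigma\rangle$ denote the unique point with these values. Consider the three disjoint polytopes
$$I:=\langle0,-n-3\rangle+\mathcal W,\qquad L:=\langle0,-n-1\rangle+\mathcal W,\qquad H:=\{x\in\mathcal X\mid\sigma(x)\ge0\}.$$
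We call $L$ the *lobby*. The *key* of $x\in L$ is $\kappa(x):=(x[1],\dots,x[m])\in[0,1]^m$.

Let $\Lambda\ge1$ be an integer Lipschitz constant of $g$ in the maximum norm, and put $c(x):=\min\{\Lambda\sigma(x),5\}$. Define
$$f(x,u):=\begin{cases}
\langle0,-n-1\rangle & x\in I\cup L,\ u=\mathsf{wait},\\
(-3,-3,0,\dots,0) & x\in I,\ u=\mathsf{go},\\
\langle\iota(\kappa(x)),0\rangle & x\in L,\ u=\mathsf{go},\\
\langle g(s(x))+c(x)\mathbf 1,\ 2c(x)\rangle & x\in H,\ u \text{ arbitrary}.
\end{cases}$$
All these values lie in $[-7d,7d]^n$. Extend each $f(\cdot,u)$ to a PA map from $\mathcal X$ into that box, so that $\operatorname{Post}(x,u)\subseteq\mathcal X$. Define $T$, $Q_t$ and $\varphi_t$ by (1), and note that $I\cup L\subseteq Q_t\setminus T$.

**Lemma 3.3 (Leaving the lobby).** *Suppose that $\mathsf{go}$ is played at $x\in L$.*

1. *If $\kappa(x)\in K_t$, the play from $x$ satisfies $\varphi_t$ unless all its disturbances are zero.*
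2. *If $\kappa(x)\notin K_t$, it violates $\varphi_t$ with positive probability, whatever the later inputs are.*

*Consequently, if $\lambda(K_t)>0$, the strategy that plays $\mathsf{go}$ exactly at the lobby states with key in $K_t$ wins almost surely from $I$, for every admissible $\mu$.*

*Proof.* Let $y_0,y_1,\dots$ be the states that follow $x$. They all lie in $H$, so later inputs have no effect. Write $s_k=s(y_k)$, $\sigma_k=\sigma(y_k)$ and $s^*_k=g^k(\iota(\kappa(x)))$. We claim that if $\Lambda\sigma_j<5$ for all $j<k$, then
$$0\le s_k-s^*_k\le\sigma_k\mathbf 1.\tag{2}$$

Every $w\in\mathcal W$ satisfies $0\le s(w)\le\sigma(w)\mathbf 1$, so it suffices to verify (2) for the offset preceding $y_k$. For $k=0$ this offset is $\langle s_0^*,0\rangle$. For the inductive step, (2) and $\Lambda\sigma_k<5$ give $\|g(s_k)-s^*_{k+1}\|_\infty\le\Lambda\sigma_k=c(y_k)$. Therefore
$$0\le g(s_k)+c(y_k)\mathbf 1-s^*_{k+1}\le2c(y_k)\mathbf 1,$$
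which proves the claim.

(1) While $\Lambda\sigma_k<5$, we have $\sigma_{k+1}\ge2\sigma_k$. A non-zero disturbance makes $\sigma$ positive, so there is a first $k$ with $\Lambda\sigma_k\ge5$. By (2), $s_j\ge s_j^*$ for all $j\le k$. Since $\kappa(x)\in K_t$, each $s_j^*$ satisfies $s^*_j[1]\ge t$ or $s^*_j[2]\ge-t$. Hence $y_0,\dots,y_k\in Q_t$. Finally, $y_{k+1}[1]\ge-2+5=3$, so $y_{k+1}\in T$.

(2) If all disturbances vanish, then $y_j=\langle s_j^*,0\rangle\notin T$ for all $j$, and $y_k\notin Q_t$ for some $k$. The sets $T$ and $Q_t$ are closed, and $y_0,\dots,y_k$ depend continuously on the first $k+1$ disturbances. The same violation therefore occurs whenever these disturbances are small enough, which has positive probability.

For the last statement, the keys seen while waiting are independent and identically distributed, and each lies in $K_t$ with positive probability. So $\mathsf{go}$ is almost surely played, and part 1 applies. ∎

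### 3.2 Waiting Plays

Fix the system of a filter and a fair model $F$. A *waiting play* starts in $I$ and uses only $\mathsf{wait}$. Given $x_0$, it is determined by the sequence $(x_1,x_2,\dots)\in L^\omega$. This sequence has law $\nu^\omega$, where $\nu$ is the translate of $\mu$ to $L$.

Call a history $h$ *sound* if $\mathbb P_h^\rho(F)=1$ for every strategy $\rho$. If $F$ is prefix-independent, every history is sound.

**Lemma 3.4 (Losing by waiting).**

1. *Suppose that $F$ contains a waiting play from $x_0\in I$ whose histories are all sound and which has $\kappa(x_i)\notin K_t$ for all $i\ge1$. Then $x_0\notin\mathrm{Win}^F(\varphi_t)$.*
2. *Suppose that $K_t\ne[0,1]^m$ and that every $A\in\mathcal A$ with $A\subseteq L$ contains a point with key outside $K_t$. Then $I\cap\mathrm{Win}^{\mathcal A}(\varphi_t)=\emptyset$.*

*Proof.* (1) Let $\pi$ be this play and let $\rho$ be any strategy. If $\pi$ follows $\rho$, then $\rho$ is not winning, since $\pi\in F$ never visits $T$. Otherwise, let $h$ be the first history of $\pi$ with $\rho(h)=\mathsf{go}$. If $h=x_0$, the next state lies outside $Q_t$. If $h$ ends in $L$, Lemma 3.3(2) applies. In both cases $\mathbb P^\rho_h(\varphi_t)<1=\mathbb P^\rho_h(F)$. Hence some play in $F$ extends $h$, follows $\rho$ and violates $\varphi_t$.

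(2) Choose a point with key outside $K_t$ in $L$, and one in each member of $\mathcal A$ contained in $L$. Take a waiting play that visits only these countably many points, each infinitely often. All its successor sets equal $L$, so it is $\mathcal A$-fair. Apply Lemma 2.5 and part 1. ∎

A general fair model can have unsound histories, because a single history has probability zero. The next lemma shows that they are negligible, although their definition quantifies over uncountably many strategies.

**Lemma 3.5 (Typical histories).** *For every $x_0\in I$, almost every waiting play from $x_0$ has only sound histories.*

*Proof.* The history $x_0$ is sound by definition. Fix $k\ge1$, identify the waiting histories of $k$ steps with $L^k$, and let $N\subseteq L^k$ be the set of unsound ones. We show that $\nu^k(N)=0$.

Call a strategy *finitary* if, for each $j$, it plays $\mathsf{go}$ at step $j$ exactly when $(x_0,\dots,x_j)$ lies in some finite union of rational boxes. Index these strategies as $\rho_\alpha$ with $\alpha\in\mathbb N^{\mathbb N}$, where $\alpha(j)$ codes the $j$-th union.

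Let $h\in N$, say $\mathbb P^\rho_h(F)<1-\delta$ with $\delta>0$. Under $\mathbb P_h^\rho$, the input at a step $j\ge k$ is a Borel function of $(x_0,\dots,x_j)$. It therefore agrees with a finitary rule except with probability at most $\delta2^{-j-1}$. These rules define some $\rho_\alpha$. Driven by the same disturbances, $\rho$ and $\rho_\alpha$ produce the same play from $h$ with probability at least $1-\delta$. Hence $\mathbb P_h^{\rho_\alpha}(F)<1$.

Thus $N$ is the projection of $\{(h,\alpha)\mid\mathbb P_h^{\rho_\alpha}(F)<1\}$. This set is Borel, because the play is a Borel function of $h$, $\alpha$ and the disturbances. We now use the Jankov–von Neumann theorem and the universal measurability of analytic sets [8, Theorems 18.1 and 21.10]: a Borel subset of a product of Polish spaces has a universally measurable projection, and a universally measurable selection over it.

Change the selection on a $\nu^k$-null set and extend it to a Borel map $h\mapsto\alpha(h)$ on $L^k$. The strategy that waits for $k$ steps and then follows $\rho_{\alpha(h)}$ is Borel. It gives $F$ probability less than one unless $\nu^k(N)=0$. ∎

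### 3.3 Avoiding Almost Every Accepted Set

For each fixed $t$ with $\lambda(K_t)>0$, the waiting plays that miss $K_t$ form a null set, which a fair model can exclude. The following lemma will show that it cannot exclude these sets simultaneously for a non-null set of parameters.

**Lemma 3.6 (Simultaneous avoidance).** *Let $R\subseteq L\times[0,1]$ be Borel, with sections $R_x\subseteq[0,1]$. Suppose that for every compact $G\subseteq[0,1]$ with $\lambda(G)>0$,*
$$\lambda(G\cap R_x)>0\quad\text{for $\nu$-almost every } x.\tag{3}$$
*Let $\Omega\subseteq L^\omega$ be compact with $\nu^\omega(\Omega)>0$. Then, for almost every $t$, there is $(x_i)\in\Omega$ with $t\in R_{x_i}$ for all $i$.*

*Proof.* The set of such $t$ is the projection of a Borel set, and hence Lebesgue measurable. Suppose that its complement is not null. Then the complement contains a compact set $G_0$ of positive measure.

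We choose points $x_1,x_2,\dots$ and compact sets $G_0\supseteq G_1\supseteq\cdots$ of positive measure such that $G_k\subseteq R_{x_k}$ for $k\geq 1$, and such that the section
$$\Omega_k:=\{\xi\in L^\omega\mid(x_1,\dots,x_k,\xi)\in\Omega\}$$
has positive measure. Suppose this is done up to $k$. By Fubini's theorem, the choices of $x_{k+1}$ that give $\nu^\omega(\Omega_{k+1})>0$ have positive $\nu$-measure. By (3), one of them satisfies $\lambda(G_k\cap R_{x_{k+1}})>0$. Let $G_{k+1}$ be a compact subset of this intersection of positive measure.

Every prefix of $(x_i)$ extends to an element of the closed set $\Omega$, so $(x_i)\in\Omega$. By compactness there is $t\in\bigcap_kG_k$. This $t$ lies in $G_0$ and in every $R_{x_i}$, a contradiction. ∎

*Proof of Theorem 3.1.* Take $m=1$ and $d=2$, and write points of $\mathbb R^2$ as $s=(y-r,\,-y-r)$. In these coordinates,
$$s[1]<t\ \text{ and }\ s[2]<-t\iff|y-t|<r.$$
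Let $\tau(y):=\max\{0,1-|2y-1|\}$. On $[0,1]$ this is the tent map, which preserves Lebesgue measure and is ergodic. In the coordinates $(y,r)$, define the filter
$$\iota(\eta):=(\eta,\tfrac18),\qquad g(y,r):=\bigl(\tau(y),\ \min\{1,\max\{0,r/2\}\}\bigr).$$
The corresponding values of $s$ lie in $[-2,2]^2$, and
$$K_t=\{\eta\in[0,1]\mid|\tau^k(\eta)-t|\ge2^{-k-3}\text{ for all }k\ge0\}.$$
We use the system of this filter.

**Part 1.** Since $\tau$ preserves measure, $\lambda(K_t)\ge1-\sum_{k\ge0}2^{-k-2}=\frac12$. Apply Lemma 3.3.

**Part 2.** By Definition 2.3 and Lemma 3.5, almost every waiting play from $x_0$ lies in $F$ and has only sound histories. Let $\Omega\subseteq L^\omega$ be a compact set of such plays with positive measure. Let $R:=\{(x,t)\mid\kappa(x)\notin K_t\}$. This set is relatively open, and $R_x$ is a neighborhood in $[0,1]$ of the $\tau$-orbit of $\kappa(x)$.

To verify (3), let $G^*$ be the support of $\lambda$ restricted to $G$. Then $\lambda(G^*)>0$, and every neighborhood of a point of $G^*$ meets $G$ in positive measure. By ergodicity, the orbit of almost every key visits $G^*$. The key has an absolutely continuous law under $\nu$, so (3) follows. Lemmas 3.6 and 3.4(1) now give $x_0\notin\mathrm{Win}^F(\varphi_t)$ for almost every $t$.

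For meagerness, ergodicity also implies that almost every key has a dense orbit. So $\Omega$ contains a sequence $(x_i)$ for which every $R_{x_i}$ is open and dense. Lemma 3.4(1) applies to all $t$ in the comeager set $\bigcap_iR_{x_i}$.

**Part 3.** Every non-degenerate subinterval of $[0,1]$ is mapped onto $[0,1]$ by some $\tau^k$. It therefore contains a point $\eta$ with $\tau^k(\eta)=t$, and this point is outside $K_t$. Hence every ball in $L$ contains a point with key outside $K_t$, and Lemma 3.4(2) applies. ∎

## 4 Complete Fairness for Rational Instances

For rational $t$, the instances of Theorem 3.1 are rational, so topological fairness is incomplete already on rational instances. We now determine which families can replace the balls to make it complete there.

A set in $\mathbb R^n$ is *effectively closed* if its complement is the union of a computably enumerable family of rational open boxes. A *fairness basis* is a sequence $\mathcal A=(\mathcal A_n)_{n\ge1}$, where $\mathcal A_n$ is a countable family of Borel subsets of $\mathbb R^n$ of positive measure, subject to one compatibility condition: for $m<n$, the projection of each member of $\mathcal A_n$ onto the first $m$ coordinates contains a member of $\mathcal A_m$. On a system of dimension $n$, $\mathcal A$-fairness means $\mathcal A_n$-fairness.

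The rational balls form a fairness basis. So do the compact, effectively closed sets of positive measure, since projections preserve all three properties.

**Theorem 4.1 (Characterization of Complete Bases).** *For a fairness basis $\mathcal A$, the following are equivalent.*

*(a) $\mathrm{Win}^{\mathcal A}(\varphi)=\mathrm{Win}^{\mathrm p}(\varphi)$ for every rational instance, in every dimension.*

*(b) For every $m$, every effectively closed subset of $\mathbb R^m$ of positive measure contains a member of $\mathcal A_m$.*

We prove the two directions separately. Neither uses the finite-convergence assumption of [13].

### 4.1 Sufficiency

We show that each compact instance needs only finitely many fairness obligations.

**Theorem 4.2 (Finitely Many Obligations).** *For every compact instance there is a finite family $\mathcal E$ of compact sets of positive measure with the following property. If $\mathcal A$ is as in Definition 2.4 and every $E\in\mathcal E$ contains a member of $\mathcal A$, then $\mathrm{Win}^{\mathcal A}(\varphi)=\mathrm{Win}^{\mathrm p}(\varphi)$, witnessed by a memoryless strategy. For a rational instance, the members of $\mathcal E$ can be chosen effectively closed.*

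*Moreover, for every compact instance, $\mathrm{Win}^{\mathrm p}(\varphi)$ is the same for all admissible $\mu$.*

The proof discards finitely many boxes of useless offsets and solves the remaining safety game. Nearby offsets have overlapping successor sets, so every surviving offset allows progress towards the target. Compactness then gives finitely many sets that witness this progress, and a rank argument like that of [13] concludes.

*Proof.* For a set $S$ of offsets, let
$$\operatorname{Pre}(S):=T\cup\{x\in Q\mid f(x,u)\in S\text{ for some }u\in\mathcal U\}.$$
Call $z\in\mathbb R^n$ *good* if $(z+\mathcal W)\setminus\mathrm{Win}^{\mathrm p}$ is Lebesgue null. Suppose that $\rho$ wins almost surely from $x\notin T$. Then $x\in Q$, and the residual strategy after one step wins almost surely from almost every successor. Hence $f(x,\rho(x))$ is good.

**An invariant set of offsets.** Cover the compact set $\{z\mid z+\mathcal W\subseteq Q\}$ by finitely many rational open boxes whose sides are shorter than those of $\mathcal W$. If $z$ and $z'$ lie in the same box, then $(z+\mathcal W)\cap(z'+\mathcal W)$ has positive measure. Let $G$ be the union of the boxes that contain no good offset. Define
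$$Y_0:=Q,\qquad C_j:=\{z\notin G\mid z+\mathcal W\subseteq Y_j\},\qquad Y_{j+1}:=\operatorname{Pre}(C_j),\qquad C:=\bigcap_jC_j.$$
Both sequences are decreasing and consist of compact sets. Since $\mathcal U$ is finite, $\bigcap_jY_j=\operatorname{Pre}(C)$. Therefore
$$z+\mathcal W\subseteq\operatorname{Pre}(C)\quad\text{for all }z\in C.\tag{4}$$

We have $\mathrm{Win}^{\mathrm p}\subseteq Y_0$. Suppose that $\mathrm{Win}^{\mathrm p}\subseteq Y_j$ and that $z$ is good. The closed set $Y_j$ contains almost all of the box $z+\mathcal W$, and hence all of it. So every good offset lies in $C_j$, which gives $\mathrm{Win}^{\mathrm p}\subseteq Y_{j+1}$. By induction, $C$ contains all good offsets and $\mathrm{Win}^{\mathrm p}\subseteq\operatorname{Pre}(C)$.

**Every offset in $C$ allows progress.** Define
$$P_0:=\emptyset,\qquad P_{k+1}:=\{z\mid\lambda((z+\mathcal W)\cap\operatorname{Pre}(C\cap P_k))>0\}.$$
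These sets are open and increase with $k$. We claim that if a strategy wins almost surely from $x$, and visits $T$ within $k$ steps with positive probability, then $x\in\operatorname{Pre}(C\cap P_k)$.

This is clear for $x\in T$, which covers $k=0$. Otherwise the first offset $z$ is good, so $z\in C$. The residual strategy satisfies the hypothesis with $k-1$ on a subset of $z+\mathcal W$ of positive measure. By induction $z\in P_k$, which proves the claim. Consequently
$$\mathrm{Win}^{\mathrm p}\subseteq\bigcup_k\operatorname{Pre}(C\cap P_k).$$

Now let $z\in C$. Since $z\notin G$, it shares a box of the cover with a good offset. Thus $(z+\mathcal W)\cap\mathrm{Win}^{\mathrm p}$ contains a set of positive measure, and $z$ lies in some $P_k$. By compactness, $C\subseteq P_N$ for some $N$.

**The family $\mathcal E$.** Starting from $D_N:=C$, we construct compact sets $D_k\subseteq C\cap P_k$ by downward induction. Let $k\ge1$ and $z\in D_k$. Both the interior of $z+\mathcal W$ and $P_{k-1}$ are countable unions of rational boxes. Since $z\in P_k$, there are a rational box $B$ in the interior of $z+\mathcal W$, and a set $B'\subseteq P_{k-1}$ that is a rational box or empty, such that
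$$E:=B\cap\operatorname{Pre}(C\cap B')$$
has positive measure. The set $E$ is compact, and it lies in $z'+\mathcal W$ for all $z'$ in a neighborhood of $z$.

Finitely many of these neighborhoods cover $D_k$. Put the corresponding sets $E$ into $\mathcal E$, and let $D_{k-1}$ be the union of the corresponding sets $C\cap B'$. In the end $D_0=\emptyset$, and for $1\le k\le N$,
$$\text{each } z\in D_k \text{ has some } E\in\mathcal E \text{ with } E\subseteq(z+\mathcal W)\cap\operatorname{Pre}(D_{k-1}).\tag{5}$$

**The strategy.** The *rank* of $z\in C$ is the least $k$ with $z\in D_k$. At $x\in\operatorname{Pre}(C)\setminus T$, choose an input whose offset lies in $C$ and has least rank, breaking ties by a fixed order. Elsewhere use a fixed input. This strategy is memoryless and Borel. By (4), its plays from $\operatorname{Pre}(C)$ remain in $\operatorname{Pre}(C)\subseteq Q$ until they visit $T$.

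Suppose that such a play is $\mathcal A$-fair and never visits $T$. Let $k$ be the least rank that occurs infinitely often among its offsets. By (5) and the finiteness of $\mathcal E$, some $E\subseteq\operatorname{Pre}(D_{k-1})$ in $\mathcal E$ is enabled infinitely often. It contains a member of $\mathcal A$, so it is visited infinitely often. At each visit the state is outside $T$, so the strategy chooses an offset of rank less than $k$. This is a contradiction. Hence $\mathrm{Win}^{\mathrm p}\subseteq\operatorname{Pre}(C)\subseteq\mathrm{Win}^{\mathcal A}$, and Lemma 2.5 gives equality.

**Effectiveness.** Let the instance be rational. Then $Q$, $T$ and the complement of the finite union $G$ are effectively closed. Effectively closed sets are closed, uniformly, under finite unions, computable intersections, the operator $\operatorname{Pre}$, and the operator
$$Y\mapsto\{z\mid z+\mathcal W\subseteq Y\}=\bigcap_{w\in\mathcal W\cap\mathbb Q^n}(Y-w).$$
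So the $C_j$ are uniformly effectively closed. Hence $C$ and all $E\in\mathcal E$ are effectively closed.

**Independence of the density.** Let $\mathcal E$ be constructed for $\mu$, and let $\mu'$ be admissible. The almost-sure domain for $\mu$ equals $\mathrm{Win}^{\mathcal E}$, whose definition does not involve a density. By Lemma 2.5, it is contained in the almost-sure domain for $\mu'$. Exchanging $\mu$ and $\mu'$ gives equality. ∎

### 4.2 Necessity

For the converse we show that every effectively closed subset of the unit cube occurs as the set of keys at which it is safe to leave the lobby.

**Lemma 4.3 (Realization).** *For every effectively closed $K\subseteq[0,1]^m$ there is a filter with $d=2m+6$ and $K_0=K$.*

*Proof.* The set $K$ is obtained from $[0,1]^m$ by deleting a computably enumerable family of cubes $\{\eta\mid\|\eta-b\|_\infty<r\}$, with $r=2^{-j}$ and $b\in[0,1]^m\cap r\mathbb Z^m$. We use registers $b\in[0,1]^m$ and $r\in[0,1]$, with the following instructions:

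- $\mathsf{reset}$ sets $b:=0$ and $r:=1$;
- $\mathsf{halve}$ sets $r:=r/2$;
- $\mathsf{add}_i$ sets $b[i]:=\min\{b[i]+r,1\}$;
- $\mathsf{show}$ and $\mathsf{idle}$ leave both registers unchanged.

A Turing machine can print, for each deleted cube in turn, instructions that load its center and radius, followed by $\mathsf{show}$. Simulate it by a deterministic two-counter machine that starts with empty counters and never halts [12]. Label the control states by instructions, so that the labels along the run are the printed instructions interspersed with $\mathsf{idle}$.

Represent control states by distinct rationals $q\in[0,1]$, and a counter value $j$ by $2^{-j}$. The filter has the coordinates $(s[1],s[2],\eta,b,r,q,a_1,a_2)$, where $a_1,a_2$ represent the counters. Restrict $s[1],s[2]$ to $[-2,2]$ and the entries of $\eta,b,r$ to $[0,1]$. Fixing $q$, and fixing for each $i$ whether $a_i=1$ or $a_i\in[0,\frac12]$, gives finitely many disjoint rational boxes.

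On each of these boxes, one machine step is an affine update of $(q,a_1,a_2)$. Let $g$ perform this update, apply the instruction labeling $q$ to $(b,r)$, keep $\eta$, and set
$$s[2]:=-1,\qquad s[1]:=\begin{cases}\|\eta-b\|_\infty-r&\text{if $q$ is labeled }\mathsf{show},\\1&\text{otherwise.}\end{cases}$$
This is a PA map into $[-2,2]^d$, and we extend it to $[-8d,8d]^d$. Put $\iota(\eta):=(1,-1,\eta,0,1,q_{\mathrm{init}},1,1)$. The orbit of $\iota(\eta)$ meets $\{s[1]<0,\ s[2]<0\}$ exactly when $\eta$ lies in a deleted cube. ∎

*Proof of Theorem 4.1.* Theorem 4.2 shows that (b) implies (a).

Suppose that (b) fails for $K\subseteq\mathbb R^m$. After intersecting $K$ with a suitable rational cube of side $1/2$, we may assume that it is a proper subset of $v+[0,1]^m$, with $v$ rational, and still has positive measure. Apply Lemma 4.3 to $K-v$, and form the system of the resulting filter with the objective $\varphi_0$. This is a rational instance of some dimension $n$, and $I\subseteq\mathrm{Win}^{\mathrm p}(\varphi_0)$ by Lemma 3.3.

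Let $\bar v:=(v,0,\dots,0)$ and $\mathcal A':=\{A-\bar v\mid A\in\mathcal A_n\}$. No member of $\mathcal A_n$ projects into $K$, since otherwise $K$ would contain a member of $\mathcal A_m$. So every member of $\mathcal A'$ inside $L$ contains a point with key outside $K-v$. By Lemma 3.4(2), $I\cap\mathrm{Win}^{\mathcal A'}(\varphi_0)=\emptyset$. Translating the instance by $\bar v$ gives a rational instance for which $\mathcal A$-fairness is incomplete. ∎

### 4.3 Discussion

Theorem 4.1 concerns models of the form used in [13]. The same construction also constrains models of any other prefix-independent form.

**Corollary 4.4 (Completeness Forces Randomness).** *There is a rational instance in dimension nine with the following property. If a prefix-independent fair model is complete for it, then in every fair waiting play infinitely many disturbances have a Martin-Löf random first coordinate. In particular, no computable waiting play is fair.*

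*Proof.* Removing one level of a universal Martin-Löf test from $[0,1]$ leaves an effectively closed set $K$ of positive measure whose elements are all Martin-Löf random [5]. Apply Lemma 4.3 with $m=1$. By Lemma 3.3, $I\subseteq\mathrm{Win}^{\mathrm p}(\varphi_0)$.

Along a waiting play, $\kappa(x_{i+1})=w_i[1]$. Suppose that a fair waiting play has only finitely many keys in $K$. Replace those states by a lobby state with key $0\notin K$. The resulting waiting play is still fair, so the model is incomplete by Lemma 3.4(1). ∎

**The order of quantifiers.** By Theorem 4.2, every countable set of compact objectives on a system with continuous dynamics has a common complete fair model: take the union of the finite families. The exceptional set in Theorem 3.1(2) can therefore contain any prescribed countable set. On the other hand, countably many fair models together still fail for almost every $t$, so revealing finitely many digits of $t$ to the model does not help.

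**The dimension.** Adding constant coordinates to the filter extends Theorem 3.1 to every dimension above three. On the line, topological fairness is complete for compact instances with piecewise affine dynamics and with $Q$ and $T$ finite unions of intervals, even with real coefficients. Indeed, in the proof of Theorem 4.2, the complement of the bounded set $C$ is the union of $G$ and of translates of $-\mathcal W$. So $C$, and with it every $E\in\mathcal E$, is a finite union of intervals. Having positive measure, each $E$ contains a rational ball. We leave the planar case open.

**Scope.** Our examples use affine pieces with singular linear part and an exact contact between successor sets and the obstacle. We do not claim that they persist under perturbations of $f$. Also, the set $G$ in Theorem 4.2 is chosen non-constructively, so that theorem does not provide an algorithm.

## 5 Conclusion

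The incompleteness of topological fairness does not disappear when the state space is bounded or when the fairness notion may use the density. One piecewise affine system in three dimensions defeats every Borel fair model for almost every position of a box-shaped obstacle, although its almost-sure winning domains do not depend on the density. For rational instances completeness can be recovered, and a fairness basis recovers it exactly when it refines the effectively closed sets of positive measure.
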